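# Signature Bandits without the Curse of Dimensionality: Optimal Regret in Polynomial Time from Overlapping Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature-based contextual bandits use $(d+1)^N$ features for a $d$-dimensional context path at depth $N$, and both their regret and their running time grow with this number. We remove this growth for Brownian contexts and rewards of low tensor-train rank. The main tool is an exact identity: products of rewards from two overlapping windows give unbiased estimates of Gram matrices of the unknown coefficient tensors, with variance independent of $d$ in every direction. This leads to `SigSieve`, an algorithm that learns its own features and never computes the full signature. Suppose the rewards have rank $r$ and smallest nonzero singular value at least $\sigma$, and each window spans $L\ge 16N$ rounds. Then the regret with $K$ actions is $\tilde{\mathcal O}\big((2N)^{CN}K^{3/2}r^2\sigma^{-2}\sqrt{dLT}\big)$, and the running time is $(2N)^{CN}\mathrm{poly}(d,r,K)\,T$. A lower bound shows that $\sqrt{dT}$ is optimal at every depth. For rewards of infinite depth generated by an unknown driftless linear differential equation, a variant attains regret $\mathrm{poly}(d,r,K,L)\,T^{4/5+o(1)}$ in polynomial time, for every $L\ge2$ and with no condition on singular values.

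## 1 Introduction

**Signature bandits.** In a contextual bandit with path-dependent rewards, the learner watches a $d$-dimensional stream. At each round it chooses one of $K$ actions and is paid an unknown functional of the last $L$ time units of the stream. Guo, He and Li [1] made this problem linear by expanding each reward in the signature of the window. Their algorithm `DisSigUCB` has regret
$$\tilde{\mathcal O}\big(d_{\rm Sig}\sqrt{KT}+\varepsilon_NT\sqrt{d_{\rm Sig}}\big),\qquad d_{\rm Sig}=d+(d+1)^N,$$
where $\varepsilon_N$ is the approximation error at depth $N$.

Each additional level of nonlinearity therefore costs a factor of about $d$. The conclusion of [1] names this growth as a direction for further work. It affects every choice of features made in advance (Proposition 5.2). We ask whether a learner can efficiently find, from its own rewards, the few combinations of signature coordinates that matter.

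**Existing work.** Signature kernels [14] avoid writing the features down, but do not adapt them to the reward. Signature Lasso [11] adapts to sparsity, but works with the full dictionary. Low-rank signature functionals are used in practice [22]. They also arise from linear controlled differential equations, which model selective state-space layers [6]. Such classes have few parameters, so general reductions to regression [10] give small regret, but by enumerating an exponentially large net.

Efficient algorithms are known for related problems with independent Gaussian vectors as inputs. Chen and Meka [5] learn a non-degenerate degree-$N$ polynomial of $r$ linear forms from a number of samples nearly linear in $d$, with a running time that contains $r^{\mathcal O(N)}$. Polynomial dependence on the number of components is known for polynomials that are sparse in a given basis [3] and for positive combinations of certain ridge functions [9]. For general symmetric tensors of low rank, [15] gives information-theoretic bounds. These results do not cover general tensor trains, which can involve all $d$ channels with arbitrary signs.

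On the Boolean cube, dependence between samples is known to make sparse functions easier to learn [4, 7]. We show that the dependence between sliding windows can be used in a similar way for low-rank functionals of a path.

**Table 1.** Exactly realizable rewards of rank $r$, for fixed $N,K,L,\sigma$, up to logarithms. The first three rows hold under the boundedness and other assumptions of the cited papers, and do not require Brownian contexts.

| Method | Regret | Time per round |
|---|---|---|
| `DisSigUCB` [1] | $d^N\sqrt T$ | at least $d^N$ |
| `SquareCB` [10] on all features | $d^{N/2}\sqrt T$ | at least $d^N$ |
| `SquareCB` [10] on a net of the rank-$r$ class | $r\sqrt{dT}$ | exponential in $d$ |
| `SigSieve` (Theorem 5.1) | $r^2\sqrt{dT}$ | $\mathrm{poly}(d,r)$, of degree independent of $N$ |
| Lower bound (Proposition 5.2) | $\sqrt{dT}$ | any |

**Our work.** The contributions are as follows.

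- We prove a *two-window identity* (Theorem 3.1). It recovers Gram matrices of the coefficient tensors from one passively observed trajectory.
- We propose `SigSieve` (Algorithm 1), which uses these matrices to grow the relevant features one letter at a time.
- We prove that its regret has the optimal order $\sqrt{dT}$ at every depth, up to logarithms (Theorem 5.1). Regret and running time are polynomial in the rank, and no exponent of $d$ or $r$ depends on $N$. To our knowledge, no earlier algorithm achieves this, even for supervised regression on signatures.
- We treat driftless linear systems, whose outputs have infinite depth, without any non-degeneracy condition (Theorem 6.1 and Corollary 6.1).

The new ingredient is the identity, including its treatment of the time channel. The surrounding tools are known. Growing and pruning prefixes goes back to [4, 16], and the subspace form of this idea appears in [8, 9, 17, 20]. A spectral start followed by local refinement is the plan of [5], and learning a subspace before running a linear bandit is the plan of [13].

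**Organization of the remainder of the paper.** Section 2 states the problem. Section 3 defines rank and states the identity. Section 4 gives the algorithm, Section 5 bounds its regret, and Section 6 treats infinite depth. Deferred proofs are in Appendices A to C.

**Notations.** We write $[n]=\{1,\dots,n\}$. The Euclidean norm of a vector or tensor is $|\cdot|$, the operator norm is $\|\cdot\|$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$. The letter $C$ denotes absolute constants, and $x\lesssim y$ means $x\le(2N)^{CN}y$. We put $\iota=\log(edKrT)$. Gaussian hypercontractivity [12] gives $\|g\|_6\le5^{p/2}\|g\|_2$ for $g$ in the Wiener chaoses of order at most $p$.

## 2 Problem Formulation

We use the model of [1] with Brownian contexts and rewards that depend on increments. Let $X$ be a standard Brownian motion in $\mathbb R^d$, started at time $-L$, where $L\in\mathbb N$. At round $t\in[T]$ the learner has seen $X$ up to time $t$. The current window, rescaled to unit length, is
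$$W^t_s=L^{-1/2}(X_{t-L+sL}-X_{t-L}),\qquad s\in[0,1].$$
The learner chooses $A_t\in[K]$ and observes only
$$y_t=f_{A_t}(W^t)+\eta_t.$$
The unknown functionals satisfy $\|f_a\|_2\le1$ under Wiener measure. The noises are i.i.d., centered, 1-sub-Gaussian, and independent of $X$ and of the learner's randomization. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_af_a(W^t)-f_{A_t}(W^t)\Big).$$
The regret of one round is at most $F(W^t)$, where
$$F=2\max_a|f_a|,\qquad\|F\|_2\le2\sqrt K.\tag{2.1}$$

We count operations in real arithmetic, with spectral decompositions at cubic cost. One scalar integration along a window, in time or against one channel, counts as one operation.

**Blocks.** A *block* consists of $2L$ consecutive rounds $t_0+1,\dots,t_0+2L$ in which one prescribed action is played. Let $W_s=L^{-1/2}(X_{t_0+sL}-X_{t_0})$ for $s\in[0,2]$. For $h\in\{0,1/L,\dots,1\}$, the window $W^{(h)}=(W_{h+s}-W_h)_{s\in[0,1]}$ is the context of a round in the block. We denote its reward by $y^{(h)}$. For disjoint blocks with the same action, the data $(W,(y^{(h)})_h)$ are i.i.d.

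## 3 Low-Rank Representation and the Two-Window Identity

**Pruned signature.** Words are written in the letters $0,1,\dots,d$, where $0$ stands for time. Following [1], we keep the words of length at most $N$ that do not end in $0$. Each has the form
$$0^{\mu_1}i_1\,0^{\mu_2}i_2\cdots0^{\mu_k}i_k,\qquad i_1,\dots,i_k\in[d].$$
We call $\mu=(\mu_1,\dots,\mu_k)$ its *pattern*. There are $2^N$ patterns, including the empty one. We order them lexicographically by $\prec$, with an initial segment preceding its extensions.

The Itô signature coordinates with pattern $\mu$ form the tensor
$$S_\mu=\int_{0=t_0<t_1<\dots<t_k<1}\ \prod_{i=1}^k\frac{(t_i-t_{i-1})^{\mu_i}}{\mu_i!}\ dW_{t_1}\otimes\dots\otimes dW_{t_k}.\tag{3.1}$$
A functional of depth $N$ is $\langle\ell,S\rangle=\sum_\mu\langle\ell_\mu,S_\mu\rangle$, with $\ell_\mu\in(\mathbb R^d)^{\otimes k}$. These are exactly the functionals whose $k$-th chaos kernel is a polynomial of degree at most $N-k$ on the simplex. Itô–Stratonovich conversion never lengthens a word, so this is also the span of the depth-$N$ Stratonovich signature. By Itô's isometry, $\|\langle x,S_\mu\rangle\|_2\le|x|$.

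**Definition 3.1 (Rank).** For $x\in(\mathbb R^d)^{\otimes k}$, the unfolding $x^{(j)}$ is the $d^j\times d^{k-j}$ matrix whose rows are indexed by the first $j$ indices. The tensor has *(tensor-train) rank* at most $r$ if every unfolding has rank at most $r$.

Equivalently, $x(i_1,\dots,i_k)=M^1_{i_1}\cdots M^k_{i_k}$ for matrices with at most $r$ rows and columns [20].

**Example 3.1 (Sparsity in unknown coordinates).** A linear combination of $r$ pruned signature coordinates of $(s,OW_s)$, with $O$ an unknown matrix, has coefficient tensors of rank at most $r$.

**Example 3.2 (Hidden linear dynamics).** Let $f=\alpha^\top Z_1\beta$, where
$$dZ=Z\Big(B_0\,ds+\sum_{i=1}^dB_i\,dW^i\Big),\qquad Z_0=\mathbf I,\qquad B_i\in\mathbb R^{q\times q}.\tag{3.2}$$
In the gap variables $x_i=t_i-t_{i-1}$, its chaos kernel is
$$\alpha^\top e^{x_1B_0}B_{i_1}\cdots e^{x_kB_0}B_{i_k}e^{(1-\sum x_i)B_0}\beta.$$
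If $f$ has depth $N$, then $\ell_\mu$ is the derivative $\partial_x^\mu$ of this kernel at zero. By Leibniz's rule it has rank at most $2^Nq$.

**Example 3.3 (Low rank without a low-dimensional projection).** Let $d=r^2$, arrange the channels as an $r\times r$ matrix, and let $O_0,\dots,O_N$ be unknown orthogonal matrices. Put
$$f=r^{-(N-1)/2}\int_{t_1<\dots<t_N}\big(O_0\,dW_{t_1}O_1\cdots dW_{t_N}O_N\big)_{11}.$$
Each unfolding with $1\le j<N$ has $r$ nonzero singular values, all equal to $r^{-1/2}$. For $N\ge3$ the reward depends on all $d$ directions.

**Gram matrices from two windows.** For a word $v$, let $\ell^v(w)=\ell(vw)$. Given a pattern $\mu$ and $j\le k$, define
$$G_{\mu,j}(v,u)=\mathbb E\big[\langle\ell^v,S\rangle\langle\ell^u,S\rangle\big]$$
for words $v,u$ of pattern $(\mu_1,\dots,\mu_j)$. This is a positive semidefinite matrix on $(\mathbb R^d)^{\otimes j}$. Its range consists of the combinations of prefixes on which the reward depends.

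A *score of size $\Lambda$* is a random tensor $\Xi$, computed from the path in a block, with two properties:

- it is an explicit sum of at most $C^N$ tensor products of vectors;
- $\|\langle\Xi,z\rangle\|_6\le\Lambda|z|$ for every deterministic tensor $z$.

**Theorem 3.1 (Two-window identity).** *Let $L\ge16N$. There are lags $h_0,\dots,h_{2N}\in[\frac14,\frac12]\cap L^{-1}\mathbb Z$ and scores $\Xi_\mu$, $\Xi_{\mu,j,m}$ of size $\Lambda=(2N)^{C_0N}$, with $C_0$ absolute, such that the following hold for every $g=\langle\ell,S\rangle$ of depth $N$ and every nonempty pattern $\mu$.*

*(i) $\mathbb E[g(W^{(0)})\,\Xi_\mu]=\ell_\mu$.*

*(ii) If $\ell_\nu=0$ for all nonempty $\nu\prec\mu$, then for every $j\le k$,*
$$\sum_{m=0}^{2N}\mathbb E\big[g(W^{(0)})\,g(W^{(h_m)})\,\Xi_{\mu,j,m}\big]=G_{\mu,j}.$$

The proof is in Appendix A, and its idea is as follows. Correlating with an increment that belongs only to the earlier window differentiates only the earlier reward. Correlating with a shared increment differentiates both rewards. If the shared letters are repeated in the private part, in reverse order and with opposite sign, their effect on the earlier reward cancels. We can thus apply different prefixes to the two rewards.

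For time letters the cancellation is imperfect, because the two rewards have nonzero quadratic covariation and the lag changes. However, every leftover term involves a pattern that precedes $\mu$. This is why (ii) has its hypothesis.

Part (i) gives a dimension-free bound, which also holds trivially for the empty pattern:
$$|\ell_\mu|\le\Lambda\|\langle\ell,S\rangle\|_2.\tag{3.3}$$
For $z\in(\mathbb R^d)^{\otimes j}$ put $\ell^z=\sum_vz_v\ell^v$, so that $z^\top G_{\mu,j}z=\|\langle\ell^z,S\rangle\|_2^2$. The coefficient tensors of $\ell^z$ are the tensors $(\ell_\nu^{(j)})^\top z$, for patterns $\nu$ beginning with $(\mu_1,\dots,\mu_j)$. Hence, if every $\ell_\nu$ has rank at most $r$, then
$$\operatorname{rank}G_{\mu,j}\le2^Nr,\qquad\ell_\mu^{(j)}(\ell_\mu^{(j)})^\top\preceq\Lambda^2G_{\mu,j},\tag{3.4}$$
where the second bound is (3.3) applied to $\ell^z$.

## 4 `SigSieve` Algorithm

**Estimating means.** Scores have heavy tails, so we use the following estimator. It includes scalars as the case $p=1$.

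**Lemma 4.1 (Robust mean; Theorem 3.1 of [19]).** *Let $Y_1,\dots,Y_n$ be i.i.d. symmetric $p\times p$ matrices with $\|\mathbb EY_1^2\|\le v^2$. Put $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ and $\vartheta=v^{-1}\sqrt{2\log(2p/\delta)/n}$. With probability at least $1-\delta$,*
$$\Big\|\frac1{n\vartheta}\sum_i\psi(\vartheta Y_i)-\mathbb EY_1\Big\|\le v\sqrt{\frac{2\log(2p/\delta)}n}.$$

We choose $\delta$ so that all calls together fail with probability at most $1/T$. The number of calls and their dimensions are polynomial in $2^N,d,r,K,T$, so $\log(2p/\delta)\le CN\iota$.

**Rounding and tangent spaces.** Tensor-train rounding [20] maps an order-$k$ tensor $x$ to a tensor $\mathrm{Round}(x)$ of rank at most $r$. Its error is at most $\sqrt{k-1}$ times the best possible. Thus, for $k\le N$ and every $z$ of rank at most $r$,
$$|\mathrm{Round}(x)-z|\le2\sqrt N\,|x-z|.\tag{4.1}$$
For $x$ of rank at most $r$ and $1\le j<k$, let $\mathsf P_j$ and $\mathsf Q_j$ be the column and row spaces of $x^{(j)}$. With $\mathsf P_0=\mathsf Q_k=\mathbb R$, define
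$$\mathcal T(x)=\sum_{j=1}^k\mathsf P_{j-1}\otimes\mathbb R^d\otimes\mathsf Q_j,\qquad\dim\mathcal T(x)\le Ndr^2.$$

**Selecting actions.** Given feature maps $\phi_a$, run one ridge regression per action with regularizer $\lambda$. At the current round, let $\hat f_a$ be the prediction and $\mathbf M_a$ the regularized design matrix. Put $w_a=\phi_a^\top\mathbf M_a^{-1}\phi_a$.

If some $w_a>1$, play such an action. Otherwise let $\hat a$ maximize $\hat f_a$, and sample by inverse gap weighting [2, 10]:
$$p_a=\frac1{K+\gamma(\hat f_{\hat a}-\hat f_a)}\quad(a\ne\hat a),\qquad p_{\hat a}=1-\sum_{a\ne\hat a}p_a.\tag{4.2}$$

> **Algorithm 1: `SigSieve`.** A *batch* is $n$ new blocks. Let $J=1+\lceil\log_2T\rceil$. Stop whenever round $T$ is reached.
>
> **Phase I.** For each action $a$, playing only $a$, process the nonempty patterns $\mu=(\mu_1,\dots,\mu_k)$ in increasing order.
>
> 1. *Subtract.* For each reward $y$, put $\tilde y=y-\sum_{\emptyset\ne\nu\prec\mu}\langle\hat\ell_\nu,S_\nu\rangle$, evaluated on the window of $y$.
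> 2. *Sieve.* Set $V_0=\mathbb R$. For $j=1,\dots,k$, take a batch. In each block, compress $\sum_m\tilde y^{(0)}\tilde y^{(h_m)}\Xi_{\mu,j,m}$ to $U_j=V_{j-1}\otimes\mathbb R^d$ and symmetrize. Let $\hat G_j$ be the robust mean. Let $V_j$ be spanned by its top $\min(2^Nr,\dim U_j)$ eigenvectors.
> 3. *Refine.* Set $\mathcal T=V_k$ and repeat $J$ times. Take a batch. Estimate the coordinates of $\mathbb E[y^{(0)}\Xi_\mu]$ in an orthonormal basis of $\mathcal T$ by robust means, obtaining $x\in\mathcal T$. Set $\hat\ell_\mu=\mathrm{Round}(x)$ and $\mathcal T=\mathcal T(\hat\ell_\mu)$.
>
> **Phase II.** Let $\phi_a$ list $1$ and the functionals $\langle z,S_\mu\rangle$, where $z$ runs over an orthonormal basis of each final $\mathcal T(\hat\ell_\mu)$ of action $a$. Play arbitrarily for $L$ rounds. Then start the ridge regressions and select actions as above.

In Lemma 4.1 we take $v=3N\Lambda^5\sqrt{2^Ndr}$ in Step 2 and $v=\Lambda^3$ in Step 3. The values of $n,\lambda,\gamma$ are given in Section 5.

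**Running time.** Every basis tensor and estimate is stored as a tensor train of rank polynomial in $2^N,d,r$. For $V_j$ this follows from $V_j\subset V_{j-1}\otimes\mathbb R^d$. Inner products, rounding and contraction with a score then take $C^N\mathrm{poly}(d,r)$ operations [20].

If $x$ has cores $M^j_i$, then $\langle x,S_\mu\rangle=z_k(1)$, where
$$z_0=1,\qquad z_j(t)=\sum_i\int_0^t(\mathcal I^{\mu_j}z_{j-1})M^j_i\,dW^i,$$
and $\mathcal I$ denotes integration in time. The total cost is therefore $\lesssim\mathrm{poly}(d,r,K)\,T$.

## 5 Regret Analysis of `SigSieve`

**Assumption 5.1.** The learner knows $N,r$, $\varepsilon\in[0,1]$ and $\sigma\in(0,1]$ such that each $f_a$ has a depth-$N$ approximation $\langle\ell_a,S\rangle$ with the following properties.

(i) $\|f_a-\langle\ell_a,S\rangle\|_6\le\varepsilon$, and every $\ell_{a,\mu}$ has rank at most $r$.

(ii) Every nonzero singular value of $\ell_{a,\mu}^{(j)}$, $1\le j<k$, is at least $\sigma$.

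*Remark 5.1 (Comparison of assumptions).* Condition (ii) is the usual signal-strength condition of low-rank estimation. Nothing is assumed about individual cores, signs or incoherence. Unlike [1], we need no condition on the contexts at which the algorithm selects an action. In exchange, we use the Brownian law and the overlap of the windows.

### 5.1 Regret bound

**Theorem 5.1 (Regret of `SigSieve`).** *Let $L\ge16N$ and suppose Assumption 5.1 holds. Then `SigSieve` uses $(2N)^{CN}\mathrm{poly}(d,r,K)\,T$ operations, and*
$$\mathbb ER(T)\le(2N)^{CN}K^{3/2}\,\frac{r^2}{\sigma^2}\Big(\sqrt{dLT}\,\iota^{3/2}+\varepsilon T\Big).$$

The approximation error is not multiplied by any power of $d$. The next result shows that the rate is optimal in $d$ and $T$, and that learning the features is essential. It is proved in Appendix B.5.

**Proposition 5.2 (Lower bounds).**

*(i) Let $K\ge2$, $T\ge dL$, and let the noise be standard Gaussian. For every algorithm there is an instance, satisfying Assumption 5.1 with $\varepsilon=0$ for all $N,r,\sigma$, on which $\mathbb ER(T)\ge\sqrt{dT}/64$.*

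*(ii) If a fixed space of functionals approximates every reward with $r=\sigma=1$ and $\varepsilon=0$ to within $1/2$ in $L^2$, then its dimension is at least $\frac34d^N$.*

The proof of Theorem 5.1 has three steps. We first control the errors of the sieve and of the tangent spaces, then analyze Phase I, and finally analyze Phase II. The four lemmas below are proved in Appendix B.

**Lemma 5.1 (Sieve error).** *For $j\in[k]$, let $G_j\succeq0$ act on $(\mathbb R^d)^{\otimes j}$ and have rank at most $q$. Let $V_0=\mathbb R$ and $U_j=V_{j-1}\otimes\mathbb R^d$. Let $\hat G_j$ be symmetric and within $\delta_j$, in operator norm, of the compression of $G_j$ to $U_j$. Let $V_j$ be spanned by its top $\min(q,\dim U_j)$ eigenvectors. If an order-$k$ tensor $x$ satisfies $x^{(j)}(x^{(j)})^\top\preceq c_jG_j$ for all $j$, then*
$$\operatorname{dist}(x,V_k)^2\le2q\sum_{j=1}^kc_j\delta_j.$$

The second lemma is a form of the standard curvature estimate for tensor trains; compare [18].

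**Lemma 5.2 (Tangent error).** *Let $z$ have order $k\le N$, and suppose the nonzero singular values of $z^{(j)}$, $1\le j<k$, are at least $\sigma$. Then*
$$\operatorname{dist}(z,\mathcal T(x))\le\sqrt N\,|x-z|^2/\sigma.$$

**Lemma 5.3 (Feature recovery).** *There is $\Lambda_*=(2N)^{C_*N}$, with $C_*$ absolute, such that the following holds. Suppose*
$$\Lambda_*^2\,dr^4\sigma^{-4}\iota\le n\le T,\qquad\varepsilon\le\frac{\sigma^2}{\Lambda_*r},\tag{5.1}$$
*and Phase I is completed. With probability at least $1-1/T$, for all actions and nonempty patterns,*
$$|\hat\ell_\mu-\ell_\mu|\lesssim r\sqrt{\frac{d\iota}n}+\varepsilon,\qquad\operatorname{dist}\big(\ell_\mu,\mathcal T(\hat\ell_\mu)\big)\lesssim\frac{dr^2\iota}{n\sigma}+\varepsilon.$$

Lemma 5.3 is also a supervised learning theorem, with sample size nearly linear in $d$. The features have error of order $1/n$, although the estimates have error of order $1/\sqrt n$. This is what permits regret of order $\sqrt T$.

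**Lemma 5.4 (Regret with given features).** *Suppose $\phi_a$ takes values in $\mathbb R^D$, $\mathbb E|\phi_a|^2\le D$, and $\|f_a-\langle\theta_a,\phi_a\rangle\|_2\le\bar\varepsilon$ for some $|\theta_a|\le b$, where $b\ge1$. Put*
$$H=D\log(1+b^2T),\qquad\lambda=b^{-2},\qquad\gamma=\sqrt{\frac T{H+1+T\bar\varepsilon^2}}.$$
*Over at most $T$ rounds, the selection rule of Section 4 has expected regret at most $CK(\sqrt{HT}+\bar\varepsilon T)$.*

*Proof of Theorem 5.1.* If $T<L$ or $\varepsilon>\sigma^2/(\Lambda_*r)$, the bound follows from (2.1). Otherwise set
$$n=\Big\lceil\Lambda_*r^2\sigma^{-2}\sqrt{d\iota T/L}\Big\rceil.$$
Phase I and the waiting period are scheduled to take
$$T_0\le2LKn\,2^N(N+J)+L\lesssim Kr^2\sigma^{-2}\sqrt{dLT}\,\iota^{3/2}$$
rounds. By (2.1) they cost at most $2\sqrt K\,T_0$, which is within the claimed bound. This finishes the proof if $T_0\ge T$.

If $T_0<T$, then $n\le T/L$, so $n^2\ge\Lambda_*^2r^4\sigma^{-4}d\iota\,n$. Hence (5.1) holds. The increments and noises used after the waiting period are independent of Phase I, so we may condition on Phase I. Its failure event contributes at most $2\sqrt K$.

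On the success event, project each $\ell_\mu$ onto $\mathcal T(\hat\ell_\mu)$. By (3.3) and Lemma 5.3, the hypotheses of Lemma 5.4 hold with the known bounds
$$D\lesssim dr^2,\qquad b\lesssim1,\qquad\bar\varepsilon\lesssim\varepsilon+\frac{dr^2\iota}{n\sigma}\le\varepsilon+\sqrt{\frac{d\iota L}T}.$$
The remaining regret is thus $\lesssim K\big(r\sqrt{dT\iota}+\sqrt{dLT\iota}+\varepsilon T\big)$. ∎

## 6 Rewards of Infinite Depth without Conditioning

When the expansion uses no time letters, nothing has to be subtracted and one lag is enough. We can then drop Assumption 5.1(ii) and replace $(2N)^{CN}$ by $C^N$, which allows the depth to grow with $T$. Write $\ell_k$ and $S_k$ for the order-$k$ tensors of pattern $(0,\dots,0)$.

### 6.1 Algorithm design

The following version of the identity is proved in Appendix C.

**Lemma 6.1.** *Let $L\ge2$ and $h=\lfloor L/2\rfloor/L$. For $j\le N$ there is a score $\Xi_j$ of size $C^Nj!$ such that every $g=\sum_{k\le N}\langle\ell_k,S_k\rangle$ satisfies*
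$$\mathbb E\big[g(W^{(0)})g(W^{(h)})\,\Xi_j\big]=G_j:=\sum_{k=j}^N\frac{(1-h)^{k-j}}{(k-j)!}\,\ell_k^{(j)}(\ell_k^{(j)})^\top.$$

The variant runs only Step 2 of Phase I, once per action, for $j=1,\dots,N$. It uses the matrices $y^{(0)}y^{(h)}\Xi_j$, takes $v=C^Nj!\sqrt{dr}$, and keeps $Nr$ eigenvectors. Its features are $1$ and $\sqrt{k!}\langle z,S_k\rangle$, for $z$ in an orthonormal basis of $V_k$ and $k\in[N]$. These features are orthonormal in $L^2$.

### 6.2 Regret bound

**Theorem 6.1.** *Let $L\ge2$. Suppose Assumption 5.1(i) holds with coefficients that vanish on all words containing $0$. The variant uses $C^N\mathrm{poly}(d,r,K)\,T$ operations, and*
$$\mathbb ER(T)\le C^NK^{3/2}\Big((Ldr^3)^{1/5}T^{4/5}\sqrt\iota+\sqrt{r\varepsilon}\,T\Big).$$

*Proof.* By (2.1) we may assume $T\ge Ldr^3$. Take $n=\lceil(dr^3)^{1/5}(T/L)^{4/5}\rceil$. The first $2LKNn+L$ rounds, and the failure event of the robust means, cost no more than the claimed bound.

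Fix an action and let $g$ be its approximation. Since $\|g\|_2\le2$, hypercontractivity gives $\|g\|_6,\|y\|_6\le C^N$. For unit $z,z'$, Hölder's inequality shows that $y^{(0)}y^{(h)}z^\top\Xi_jz'$ has $L^2$ norm at most $C^Nj!$. Its mean is within $C^Nj!\,\varepsilon$ of $z^\top G_jz'$. By Lemma 4.1 and (B.1), the sieve has errors
$$\delta_j\le C^Nj!\big(\sqrt{dr\iota/n}+\varepsilon\big).$$

Each $G_j$ has rank at most $Nr$. Since $1-h\ge\frac12$ and $(k-j)!/k!\le1/j!$, the tensor $x=\ell_k/\sqrt{k!}$ satisfies the hypothesis of Lemma 5.1 with $c_j=2^N/j!$. The factorials cancel in $c_j\delta_j$. Therefore Lemma 5.4 applies with
$$D\le1+N^2r,\qquad b=2,\qquad\bar\varepsilon\le C^N\big((dr^3\iota/n)^{1/4}+\sqrt{r\varepsilon}\big).$$
Substituting $n$ completes the proof. ∎

**Corollary 6.1 (Driftless linear systems).** *Let $L\ge2$ and fix $\kappa>0$. Suppose each $f_a$ is the output of an unknown system (3.2) of dimension at most $r$, with*
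$$B_0=0,\qquad|\alpha|,|\beta|\le1,\qquad\Big\|\sum_iB_iB_i^\top\Big\|\le\kappa.$$
*Then $\mathrm{poly}(d,r,K)\,T^{1+o(1)}$ operations suffice for*
$$\mathbb ER(T)\le K^{3/2}(Ldr^3)^{1/5}\,T^{4/5+o(1)},$$
*where $o(1)\to0$ as $T\to\infty$ at a rate depending only on $\kappa$.*

*Proof.* The coefficients are $\ell_k(i_1,\dots,i_k)=\alpha^\top B_{i_1}\cdots B_{i_k}\beta$. They have rank at most $r$, and
$$|\ell_k|^2\le\sum_{i_1,\dots,i_k}|\alpha^\top B_{i_1}\cdots B_{i_k}|^2\le\kappa^k.$$
Truncation at depth $N$ therefore gives $\varepsilon\le\sum_{k>N}(5\kappa)^{k/2}/\sqrt{k!}$. For $N=\lceil4\log T/\log\log T\rceil$ we get $\varepsilon\le T^{-2+o(1)}$ and $C^N=T^{o(1)}$. By (2.1) we may assume $d,r,K\le T$. Now apply Theorem 6.1. ∎

*Remark 6.1.* For $\kappa\ge1$ this class contains every coordinate of $S_k$ with $k<r$. As in Proposition 5.2(ii), fixed features of accuracy $\epsilon$ need dimension $d^{\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))}$ when $r\ge\log(1/\epsilon)$. Corollary 6.1 reaches average regret $\epsilon$ in time polynomial in $d,r,K,L$ and $1/\epsilon$.

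## 7 Conclusion

For low-rank rewards and Brownian contexts, the depth of the signature need not appear in the exponent of the dimension, either in the regret or in the running time. The overlap between successive windows supplies the information needed to find the right features.

Several questions remain open. We have not shown that overlap is necessary, and we do not know whether Assumption 5.1(ii) can be removed when time letters are present. The scores use the Brownian law, so unknown diffusions require a further idea. We have not optimized the factor $(2N)^{CN}$ or tested the algorithm numerically.

## A Detailed Proof of Theorem 3.1

For $Y\in L^2$, let $Y_p(t_1,\dots,t_p)\in(\mathbb R^d)^{\otimes p}$, with $t_1<\dots<t_p$, be the $p$-th kernel in its expansion into iterated Itô integrals. Suppose the scalar functions $\varphi_1,\dots,\varphi_p$ are supported on successive intervals with disjoint interiors. Itô's isometry gives
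$$\mathbb E\Big[Y\bigotimes_{i=1}^p\int\varphi_i\,dW\Big]=\int Y_p(t)\prod_i\varphi_i(t_i)\,dt.\tag{A.1}$$

### A.1 The kernels of a product of two rewards

Let $\mathbb T$ be the algebra of words under concatenation, truncated at length $N$. Write $e_i$ for the letter $i$. Extend $\ell$ by zero to words ending in $0$. The full Itô signature solves $dS_{s,t}=S_{s,t}(e_0\,dt+\sum_ie_i\,dW^i_t)$, and
$$g(W^{(0)})g(W^{(h)})=\langle\ell\otimes\ell,\ S_{0,1}\otimes S_{h,1+h}\rangle.$$

In $\mathbb T\otimes\mathbb T$ define, for $i\in[d]$,
$$\mathsf a_i=e_i\otimes1,\qquad\mathsf b_i=e_i\otimes1+1\otimes e_i,$$
$$\Sigma=\sum_{i=1}^de_i\otimes e_i,\qquad\Omega=e_0\otimes1+1\otimes e_0+\Sigma.$$
By Itô's product rule, $t\mapsto S_{0,t\wedge1}\otimes S_{h,t\vee h}$ solves a linear equation. Its drift and diffusion coefficients are $(e_0\otimes1,\mathsf a_i)$ on $[0,h]$, then $(\Omega,\mathsf b_i)$ on $[h,1]$, and then $(1\otimes e_0,1\otimes e_i)$ on $[1,1+h]$. In particular, $\mathbb E[S_{0,1}\otimes S_{0,1}]=e^\Omega$.

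Take times $0<\tau_1<\dots<\tau_q<h<\tau_1'<\dots<\tau'_{q'}<1$. Let $x_0,\dots,x_q$ be the successive gaps from $0$ to $h$, and $x_0',\dots,x'_{q'-1}$ those from $h$ to $\tau'_{q'}$. Introduce a dummy variable $x'_{q'}$ and put $s=\sum_{i=0}^{q'}x_i'$. By variation of constants, the kernel of $g(W^{(0)})g(W^{(h)})$ at these times has entries
$$\Phi=\Big\langle\ell\otimes\ell,\ e^{x_0(e_0\otimes1)}\mathsf a_{i_1}\cdots\mathsf a_{i_q}e^{x_q(e_0\otimes1)}\ e^{x_0'\Omega}\mathsf b_{i_1'}\cdots\mathsf b_{i'_{q'}}e^{x'_{q'}\Omega}\ \Upsilon(h,s)\Big\rangle,\tag{A.2}$$
where each gap contributes one exponential and
$$\Upsilon(h,s)=e^{(1-h-s)\Omega}(1\otimes e^{he_0}).$$
The dummy variable cancels. Each power of a variable comes with at least one letter, so $\Phi$ is a polynomial of total degree at most $2N$ in $(\tau,\tau',h)$.

For words $w=0^{m_0}i_1\cdots i_q0^{m_q}$ and $w'=0^{m_0'}i_1'\cdots i'_{q'}0^{m'_{q'}}$, define
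$$\Phi[w,w']=\partial_x^m\partial_{x'}^{m'}\Phi\big|_{x=x'=0}.$$
Adjoin commuting symbols $\partial_h,\partial_s$ to $\mathbb T\otimes\mathbb T$, and set
$$\mathsf a_0=e_0\otimes1+\partial_h,\qquad\mathsf b_0=\Omega+\partial_s.$$
For $P$ in the enlarged algebra, let
$$\mathcal E(P)=\langle\ell\otimes\ell,(P\Upsilon)(0,0)\rangle,$$
with the symbols acting as derivatives on $\Upsilon$. Since $h=\sum x_i$ and $s=\sum x_i'$, Leibniz's rule gives
$$\Phi[w,w']=\mathcal E(\mathsf a_w\mathsf b_{w'}),\tag{A.3}$$
where $\mathsf a_w$ and $\mathsf b_{w'}$ are the products along the words.

### A.2 Cancellation

For a word $u$ and a set $I$ of its positions, let $u_I$ be the corresponding subword and $\overleftarrow{u_I}$ its reversal. Define
$$\Gamma(v,u)=\sum_I(-1)^{|I|}\,\Phi\big[v\,\overleftarrow{u_I},\ u_{I^c}\big].\tag{A.4}$$
This signed reversal is the antipode of the tensor algebra [21]. By (A.3),
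$$\Gamma(v,u)=\mathcal E(\mathsf a_v\Psi(u)),\qquad\Psi(u)=\sum_I(-1)^{|I|}\mathsf a_{\overleftarrow{u_I}}\,\mathsf b_{u_{I^c}}.$$
Splitting the sum according to whether the last position lies in $I$ gives
$$\Psi(\emptyset)=1,\qquad\Psi(ui)=\Psi(u)\mathsf b_i-\mathsf a_i\Psi(u).\tag{A.5}$$

We claim that, under the hypothesis of part (ii), $\Gamma(v,u)=G_{\mu,j}(v,u)$ for all $v,u$ of pattern $(\mu_1,\dots,\mu_j)$.

Call a word *early* if it has a prefix of pattern $(\mu_1,\dots,\mu_{p-1},m)$ with $p\le j$ and $m<\mu_p$. Every extension of an early word is early. An early word either ends in $0$ or has a nonempty pattern preceding $\mu$, so $\ell$ vanishes on it. Hence $\mathcal E$ annihilates $(w\otimes w')\partial_h^m\partial_s^{m'}$ whenever $w$ or $w'$ is early.

Let $\mathcal J$ be the span of these monomials with $w'$ early. It is stable under right multiplication by any element, and under left multiplication by each $\mathsf a_i$. We may therefore run (A.5) modulo $\mathcal J$.

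If all first words in $P$ are empty, then $P$ commutes with $\mathsf a_i$, and one step of (A.5) maps $P$ to $P(\mathsf b_i-\mathsf a_i)$. Here
$$\mathsf b_i-\mathsf a_i=1\otimes e_i\quad(i\ge1),\qquad\mathsf b_0-\mathsf a_0=\mathsf t+\Sigma,\qquad\mathsf t:=1\otimes e_0+\partial_s-\partial_h.$$

Suppose $\Psi(u')\equiv1\otimes u'$ for a word $u'$ of pattern $(\mu_1,\dots,\mu_{p-1})$. For $m<\mu_p$, every second word in $(1\otimes u')\mathsf t^m\Sigma$ has the form $u'0^{m'}i$ with $m'<\mu_p$ and $i\ge1$. It is therefore early. Induction on $m$ now gives
$$\Psi(u'0^{\mu_p})\equiv(1\otimes u')\,\mathsf t^{\mu_p}.$$
Append a letter $i\ge1$. Every term containing $\partial_s-\partial_h$ has fewer than $\mu_p$ zeros before $i$, so it lies in $\mathcal J$. Thus
$$\Psi(u'0^{\mu_p}i)\equiv1\otimes u'0^{\mu_p}i.$$
By induction on $p$, we obtain $\Psi(u)\equiv1\otimes u$.

Finally, $\mathsf a_v$ is $v\otimes1$ plus terms whose first word is obtained by deleting zeros from $v$. Since $v$ ends in a spatial letter, all those words are early. Therefore
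$$\Gamma(v,u)=\mathcal E(v\otimes u)=\langle\ell\otimes\ell,(v\otimes u)e^\Omega\rangle=G_{\mu,j}(v,u).\tag{A.6}$$

### A.3 Construction of the scores

Set
$$h_m=\big(\lceil L/4\rceil+m\lfloor L/(16N)\rfloor\big)/L,\qquad0\le m\le2N.$$
These lags lie in $[\frac14,\frac12]$ and are at least $1/(32N)$ apart. Let $\mathcal L_m$ be their Lagrange polynomials.

Divide $[0,\frac14]$ into $2N$ successive intervals of length $1/(8N)$, and assign the $i$-th to $\tau_i$. Do the same with $[\frac12,\frac34]$ for the $\tau'_i$. There are enough intervals, because each term of (A.4) has $q+q'=2j\le2N$.

For such an interval $I$, let $p_{I,l}$ be the Legendre polynomial of degree $l$, orthonormal for the uniform law on $I$. Put
$$\xi_{I,l}=8N\int_Ip_{I,l}\,dW\sim\mathcal N(0,8N\,\mathbf I).$$
Vectors on different intervals are independent.

Write $t_1,\dots,t_{2j}$ for the variables $(\tau,\tau')$ and $I_1,\dots,I_{2j}$ for their intervals. By (A.1), Legendre expansion and Lagrange interpolation, we have the polynomial identity
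$$\Phi=\sum_{m=0}^{2N}\ \sum_{l_1+\dots+l_{2j}\le2N}\mathbb E\Big[g(W^{(0)})g(W^{(h_m)})\bigotimes_i\xi_{I_i,l_i}\Big]\ \mathcal L_m(h)\prod_ip_{I_i,l_i}(t_i).\tag{A.7}$$
Differentiate (A.7) and substitute into (A.4). For each $m$, define $\Xi_{\mu,j,m}$ to be the resulting combination of the tensors $\bigotimes_i\xi_{I_i,l_i}$, with factors permuted into the order of the spatial letters of $(v,u)$. The weights and permutations do not depend on those letters or on $\ell$. There are at most $2^N2^{4N}$ terms, and (A.6) gives the identity in (ii).

It remains to bound the size. Measure a polynomial by the sum of the absolute values of its monomial coefficients. This norm is submultiplicative. It is at most $(64N)^{2N}$ for $\mathcal L_m$, and at most $(CN)^l$ for $p_{I,l}$.

Each gap derivative is a sum of distinct partial derivatives in $(\tau,\tau',h)$. It therefore multiplies the norm by at most the degree, which is at most $4N$. At most $2N$ derivatives are taken, so every weight is $\lesssim1$ in absolute value.

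For any deterministic $z$, independence and hypercontractivity give
$$\Big\|\Big\langle z,\bigotimes_{i=1}^{2j}\xi_{I_i,l_i}\Big\rangle\Big\|_6\le5^j(8N)^j|z|.$$
Summing over the terms proves the size bound.

For (i), formula (3.1) shows that $\ell_\mu$ is the gap derivative $\partial^\mu$ at zero of the $k$-th kernel of $g$. The same construction applies to this polynomial, with one reward and no lag. ∎

## B Detailed Proofs in Section 5

### B.1 Proof of Lemma 5.1

Let $\Pi_j$ be the orthogonal projection onto $U_j\ominus V_j$. The projection onto $V_k^\perp$ is the orthogonal sum $\sum_j\Pi_j\otimes\mathbf I$, by telescoping.

If $\Pi_j\ne0$, Weyl's inequality shows that the $(q+1)$-st eigenvalue of $\hat G_j$ is at most $\delta_j$. Hence $0\preceq\Pi_jG_j\Pi_j\preceq2\delta_j\mathbf I$. This matrix has rank at most $q$, so
$$|(\Pi_j\otimes\mathbf I)x|^2=\operatorname{tr}\big(\Pi_jx^{(j)}(x^{(j)})^\top\big)\le c_j\operatorname{tr}(\Pi_jG_j)\le2qc_j\delta_j.$$
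Sum over $j$. ∎

### B.2 Proof of Lemma 5.2

The column spaces of $x$ satisfy $\mathsf P_j\subset\mathsf P_{j-1}\otimes\mathbb R^d$. For $j<k$, let $\Pi_j$ project onto $(\mathsf P_{j-1}\otimes\mathbb R^d)\ominus\mathsf P_j$, and let $Q_j$ project onto $\mathsf Q_j$.

The tensor $z$ is the orthogonal sum of the tensors $(\Pi_j\otimes\mathbf I)z$ and of its projection onto $\mathsf P_{k-1}\otimes\mathbb R^d$. The last component lies in $\mathcal T(x)$, as does each $(\Pi_j\otimes Q_j)z$. Thus
$$\operatorname{dist}(z,\mathcal T(x))^2\le\sum_{j<k}|\Pi_jz^{(j)}(\mathbf I-Q_j)|^2.$$

Put $M=z^{(j)}$ and $E=M-x^{(j)}$, and let $M^+$ be the pseudoinverse. We have $\Pi_jx^{(j)}=0$, $x^{(j)}(\mathbf I-Q_j)=0$ and $M=MM^+M$. Hence
$$\Pi_jM(\mathbf I-Q_j)=\Pi_jE\,M^+E(\mathbf I-Q_j),$$
whose Euclidean norm is at most $|x-z|^2/\sigma$. ∎

### B.3 Proof of Lemma 5.3

Fix an action and put $g=\langle\ell,S\rangle$. Then $\|g\|_2\le2$, so $|\ell_\nu|\le2\Lambda$ by (3.3). Each batch is independent of the earlier ones. We apply Lemma 4.1 conditionally on the past and work on the event that every call succeeds. We will use the following bound for a symmetric $p\times p$ random matrix:
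$$\|\mathbb EY^2\|=\sup_{|z|=1}\mathbb E|Yz|^2\le p\sup_{|z|=|z'|=1}\mathbb E(z^\top Yz')^2.\tag{B.1}$$

*Error of the linear estimates.* Taking $C_0$ large, we have $\|y\|_6\le\Lambda^2$. Each scalar in Step 3 therefore has $L^2$ norm at most $\Lambda^3$. Theorem 3.1(i) gives $|\mathbb E[y^{(0)}\Xi_\mu]-\ell_\mu|\le\Lambda\varepsilon$, and $\dim\mathcal T\lesssim dr^2$. So there is an absolute $C_1$ such that each $x$ in Step 3 lies within
$$\zeta:=(2N)^{C_1N}\big(r\sqrt{d\iota/n}+\varepsilon\big)$$
of the projection of $\ell_\mu$ onto $\mathcal T$. This bound does not involve earlier estimates. By (5.1),
$$r\zeta\le2(2N)^{C_1N}\sigma^2/\Lambda_*.\tag{B.2}$$

We prove by induction along $\prec$ that
$$|\hat\ell_\mu-\ell_\mu|\le5\sqrt N\,\zeta.\tag{B.3}$$
The right side is fixed in advance, so constants do not accumulate over the patterns. The implied constants below do not depend on $C_*$. We take $C_*$ large enough that $5\sqrt N\zeta\le\sigma/(4N)$.

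*The sieve.* Suppose (B.3) holds for all nonempty $\nu\prec\mu$. Let $g^\mu$ be $g$ with these patterns removed. Then $\tilde y=g^\mu+e+\eta$, where
$$e=f-g+\sum_{\emptyset\ne\nu\prec\mu}\langle\ell_\nu-\hat\ell_\nu,S_\nu\rangle,\qquad\|e\|_6\lesssim\zeta.$$
Also, for large $C_0$,
$$\|g^\mu\|_6+\|e\|_6+\|\eta\|_6\le5^{N/2}2^N(2\Lambda+1)+C\le\Lambda^2.$$

For unit $z,z'$, consider $\sum_m\tilde y^{(0)}\tilde y^{(h_m)}z^\top\Xi_{\mu,j,m}z'$. By Hölder's inequality its $L^2$ norm is at most $3N\Lambda^5$. The noise does not affect its mean, since each product uses two different rounds. Theorem 3.1(ii) applies to $g^\mu$. The mean is therefore within $6N\Lambda^3\|e\|_6$ of $z^\top G_{\mu,j}z'$, where the Gram matrix is that of $g^\mu$.

By (B.1) and Lemma 4.1, the sieve errors satisfy
$$\delta_j\lesssim\sqrt{dr\iota/n}+\|e\|_6\lesssim\zeta.$$
Lemma 5.1 and (3.4) now give $\operatorname{dist}(\ell_\mu,V_k)^2\lesssim r\zeta$.

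*The refinement.* Let $\Delta_m$ be the error of $\hat\ell_\mu$ after $m$ repetitions. By (4.1) and (B.2),
$$\Delta_1\le2\sqrt N\big(\operatorname{dist}(\ell_\mu,V_k)+\zeta\big)\lesssim\sigma/\sqrt{\Lambda_*}.$$
Thus $\Delta_1\le\sigma/(4N)$ for large $C_*$. Whenever $\Delta_m\le\sigma/(4N)$, Lemma 5.2 and (4.1) give
$$\Delta_{m+1}\le\frac{2N\Delta_m^2}\sigma+2\sqrt N\zeta\le\frac{\Delta_m}2+2\sqrt N\zeta\le\frac\sigma{4N}.$$
Consequently $\Delta_J\le2^{1-J}+4\sqrt N\zeta\le5\sqrt N\zeta$, because $2^{1-J}\le1/T\le\zeta$. This proves (B.3).

A last application of Lemma 5.2 gives $\operatorname{dist}(\ell_\mu,\mathcal T(\hat\ell_\mu))\lesssim\zeta^2/\sigma$. Since $\varepsilon\le\sigma$, this is the second claimed bound. ∎

### B.4 Proof of Lemma 5.4

This is the argument of [10], adapted to unbounded rewards. Let $w_t$ and $\hat y_t$ be the values of $w_a$ and $\hat f_a$ for the action played at round $t$. The matrix determinant lemma, the AM–GM inequality and Jensen's inequality give, with $\mathbf M_a$ the final design matrices,
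$$\mathbb E\sum_t\log(1+w_t)=\sum_a\mathbb E\log\det(\mathbf M_a/\lambda)\le KH.\tag{B.4}$$
So the expected number of rounds in which some $w_a>1$ is at most $2KH$. By Cauchy–Schwarz and (2.1), these rounds cost at most $\sqrt{2KH\cdot4KT}$.

Adding one observation increases the minimum of the ridge objective by $(y_t-\hat y_t)^2/(1+w_t)$; see [23]. Hence
$$\sum_t\frac{(y_t-\hat y_t)^2}{1+w_t}\le\sum_t\big(y_t-\langle\theta_{A_t},\phi_{A_t}(W^t)\rangle\big)^2+K.$$
The noise $\eta_t$ is centered, has variance at most one, and is independent of $(\hat y_t,w_t,A_t,W^t)$. Taking expectations and using (B.4), we obtain
$$\mathbb E\sum_t\frac{(\hat y_t-f_{A_t}(W^t))^2}{1+w_t}\le\mathbb E\sum_t\frac{w_t}{1+w_t}+KT\bar\varepsilon^2+K\le K(H+1+T\bar\varepsilon^2).\tag{B.5}$$

Now consider a round that uses (4.2). Let $a^*$ be optimal, and put $\hat\Delta_a=\hat f_{\hat a}-\hat f_a$ and $V=\sum_ap_a(\hat f_a-f_a)^2$. The regret averaged over the action is
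$$\sum_ap_a\hat\Delta_a+\sum_ap_a(\hat f_a-f_a)+(f_{a^*}-\hat f_{a^*})-\hat\Delta_{a^*}.$$
The first three terms are at most $K/\gamma$, $\frac{\gamma V}2+\frac1{2\gamma}$ and $\frac{\gamma V}2+\frac1{2\gamma p_{a^*}}$, respectively. Since $1/p_{a^*}\le K+\gamma\hat\Delta_{a^*}$, the total is at most $2K/\gamma+\gamma V$.

In these rounds $w_t\le1$. By (B.5), their expected total cost is at most
$$2KT/\gamma+2\gamma K(H+1+T\bar\varepsilon^2).$$
Substituting $\gamma$ proves the lemma. ∎

### B.5 Proof of Proposition 5.2

(i) Let $x_t=W^t_1$. Give action $1$ the mean reward $\langle\theta,x_t\rangle$, and every other action the mean reward $-\langle\theta,x_t\rangle$. The coefficient tensors have order one, so every $|\theta|\le1$ gives an admissible instance.

Draw $\theta\sim\mathcal N(0,\delta^2\mathbf I)$ with $\delta=1/(16\sqrt T)$. Whatever actions are played, the posterior at round $t$ is Gaussian with covariance $(\delta^{-2}\mathbf I+H_t)^{-1}$, where $H_t=\sum_{s<t}x_sx_s^\top$. Its mean $m_t$ therefore satisfies
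$$\mathbb E\langle m_t,x_t\rangle^2=\mathbb E\,x_t^\top\big(\delta^2\mathbf I-(\delta^{-2}\mathbf I+H_t)^{-1}\big)x_t\le\delta^4\sum_{s<t}\mathbb E\langle x_s,x_t\rangle^2.$$
Each summand equals $d$ if $t-s\ge L$, and is at most $3d^2$ otherwise. Since $T\ge dL$, the right side is at most $4\delta^4dT$.

The Bayes regret of round $t$ is at least
$$\mathbb E|\langle\theta,x_t\rangle|-\mathbb E|\langle m_t,x_t\rangle|\ge\tfrac12\delta\sqrt d-2\delta^2\sqrt{dT}.$$
The total is at least $\frac3{128}\sqrt{dT}$. Parameters with $|\theta|>1$ contribute at most $2T\,\mathbb E|\theta|^2=d/128\le\sqrt{dT}/128$. Hence some $|\theta|\le1$ has expected regret at least $\sqrt{dT}/64$.

(ii) The $d^N$ coordinates of $\sqrt{N!}\,S_N$ are orthonormal rewards with $r=\sigma=1$. Their squared projections onto a space of dimension $D$ sum to at most $D$, and each must be at least $\frac34$. ∎

## C Detailed Proof of Lemma 6.1

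Since $\ell$ vanishes on words containing $0$, we may set $e_0=0$ in (A.2). For the fixed lag $h\in[\frac13,\frac12]$, the kernel $\Phi$ is then independent of $\tau$. It is a polynomial of degree at most $N$ in the variables $\tau'_i-h$. For spatial words $w,w'$, its value when all these variables vanish is
$$\Phi_h[w,w']=\langle\ell\otimes\ell,\ \mathsf a_w\mathsf b_{w'}e^{(1-h)\Sigma}\rangle.$$
For a spatial word $u$, recursion (A.5) gives $\Psi(u)=1\otimes u$ exactly. So, for spatial words $v,u$ of length $j$,
$$\sum_I(-1)^{|I|}\Phi_h\big[v\,\overleftarrow{u_I},u_{I^c}\big]=\sum_w\frac{(1-h)^{|w|}}{|w|!}\,\ell(vw)\ell(uw)=G_j(v,u).\tag{C.1}$$

To estimate $\Phi_h$, assign to $\tau_i$ the interval $[\frac{i-1}{6j},\frac i{6j}]$, for $i\le2j$. For $c\in[\frac12,1]$, assign to $\tau_i'$ the interval $h+c[\frac{i-1}{2j},\frac i{2j}]$, for $i\le j$. On each interval used, take the increment of $W$ divided by the length. These are $2j$ independent Gaussian vectors, each with covariance at most $6j\,\mathbf I$.

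By (A.1), the expectation of $g(W^{(0)})g(W^{(h)})$ times their tensor product is the average of $\Phi$ over the intervals. This average is a polynomial in $c$ of degree at most $N$, and its value at $c=0$ is $\Phi_h$.

Recover that value by interpolation at the nodes $c_m=(N+m)/(2N)$, $0\le m\le N$. The absolute values of the weights sum to at most
$$\sum_{m=0}^N\frac{(2N)^N}{m!\,(N-m)!}=\frac{(4N)^N}{N!}\le(4e)^N.$$
Substituting into (C.1) defines $\Xi_j$ as a sum of $2^j(N+1)$ tensor products. By independence and hypercontractivity, its size is at most
$$2^j(4e)^N5^j(6j)^j\le C^Nj!.\qquad∎$$
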